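# The Number of Components of the Space of Explanations: Rank Three, and Even Rank with a Fixed Number of Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N_r(n,m)$ be the largest possible number of connected components of the space of rank-size stochastic factorisations of an $n\times m$ stochastic matrix of rank $r$, taken modulo relabelling of the $r$ hidden states. Mond, Smith and van Straten proved that $N_3(n,m)\le n+m$, and left open whether equality is possible for $n\neq m$. We prove

**Theorem 0.1** *Let $r\ge4$, $n\ge r$ and $m\ge r^2$. There is a constant $C_r$, depending only on $r$, such that*
$$\lfloor m/r^2\rfloor^{\,r\lfloor (r-2)/2\rfloor}\ \le\ N_r(n,m)\ \le\ C_r\,(nm)^{\,r\lfloor (r-1)/2\rfloor}.$$
*In particular, for fixed even $r\geq 4$ and fixed $n\ge r$,*
$$N_r(n,m)=\Theta\big(m^{r(r-2)/2}\big)\qquad\text{as } m\to\infty .$$

**Theorem 0.2** *If $n,m\ge4$, then $N_3(n,m)=n+m$. If $m\ge4$, then $N_3(3,m)=N_3(m,3)=m+1$. Finally, $N_3(3,3)=2$.*

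We also obtain matrices with four rows and arbitrarily many columns whose non-negative rank drops on deleting any one column.

**Key words:** Stochastic matrices, non-negative rank, nested polytopes, connected components

## 1 Introduction

Suppose that the conditional probabilities of one discrete random variable given another form an $n\times m$ stochastic matrix $A$ of rank $r$. To explain their dependence by a hidden variable with $r$ states is to write $A=UB$, with $U$ and $B$ stochastic of sizes $n\times r$ and $r\times m$. These pairs, modulo permutation of the hidden states, form the *space of explanations* $SF_r(A)$. All its points fit the observations equally well, and points in different components cannot be deformed into one another without spoiling the fit. We ask how many components there can be.

For three hidden states the answer is linear in the size of the table. Theorem 0.1 shows that for four hidden states a table with only four rows can have of the order of $m^4$ components, and no more. For six states and six rows the order is $m^{12}$. The lower bounds hold on open sets of $r\times m$ matrices (Remark 3.4).

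### 1.1 Earlier work

Mond, Smith and van Straten [8] identified $SF_r(A)$ with the space of simplices lying between two polytopes. For a $p$-gon inside a $q$-gon they showed that there are at most $p+q$ components. They called the pair *maximal* if this number is attained, gave examples with $p=q$ from regular polygons, and raised the question for general $p$ and $q$ ([8], §5). Theorem 0.2 answers it: maximal configurations exist precisely when $p,q\ge4$. The theorem also corrects the supplementary bounds in Theorem 4.9 of [8], for the cases in which one or both polygons are triangles. These are too small by one.

The planar analysis of [8] underlies the description of matrices of non-negative rank 3 by Kubjas, Robeva and Sturmfels [6]. Eggermont, Horobeţ and Kubjas ([4], §5), following Moitra [9], considered matrices of non-negative rank at least 4 for which deleting any column leaves non-negative rank 3. They report a family due to Krone with five rows and any number of columns. With four rows they reached eight columns, and they suggested a connection with maximal configurations. Corollary 5.5 shows that with four rows the number of columns is unbounded.

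In higher rank, Krone and Kubjas [5] studied isolated factorisations by rigidity theory, and Shitov [12] proved that spaces of non-negative factorisations are universal when the size of the factorisation may grow. For fixed $r$, the standard estimates of real algebraic geometry [3] give $O((n+m)^{r^2-r})$ components. Block sums of rank 3 examples give order $m^{\lfloor r/3\rfloor}$, and we know of no better published lower bound.

### 1.2 Where do the components come from?

Near a suitable simplex, the sandwiching conditions reduce to one inequality: a sum of $r$ convex piecewise linear functions, one for each facet, must not exceed a quadratic form. We let each facet record $\lfloor(r-2)/2\rfloor$ digits in a large base, and arrange that every string of digits yields its own component. Encoding digits at widely separated scales is an idea from the deformed products of Amenta and Ziegler [2] and from the work of Pardalos and Vavasis [10] on quadratic programs with one negative eigenvalue. The difficulty here is that the quadratic form is dictated by matrix inversion, and that in even rank no facet has a dimension to spare.

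Section 2 sets up the geometrical model and Section 3 proves Theorem 0.1. Sections 4 and 5, which are independent of Section 3, prove Theorem 0.2.

## 2 Factorisations and Nested Polytopes

For full-dimensional convex polytopes $V\subset W\subset\mathbb R^{r-1}$, let $\mathbf\Delta_{V,W}$ be the space of unordered $(r-1)$-simplices $T$ with $V\subset T\subset W$. It is compact and has finitely many components. By [8], Corollary 2.5, $SF_r(A)$ is homeomorphic to $\mathbf\Delta_{V,W}$, where $V$ is a cross-section of the cone generated by the columns of $A$, and $W$ is a cross-section of the cone of non-negative vectors in their span. Here $V$ has at most $m$ vertices and $W$ has at most $n$ facets.

Every such pair occurs, up to projective equivalence. List the vertices of $V$ and the affine functions defining $W$, with repetitions if necessary. Evaluate the functions at the vertices, and scale the functions so that the resulting matrix is stochastic. Thus $N_r(n,m)$ is the largest number of components of $\mathbf\Delta_{V,W}$ over all such pairs.

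We put the origin in the interior of $V$. Polarity gives a homeomorphism $\mathbf\Delta_{V,W}\to\mathbf\Delta_{W^\circ,V^\circ}$, so $N_r(n,m)=N_r(m,n)$. Moving vertices radially outwards enlarges a simplex. As in [8], this deformation-retracts $\mathbf\Delta_{V,W}$ onto the subspace $\mathbf\Delta_{V,\partial W}$ of simplices with vertices on $\partial W$.

**Lemma 2.1** *Let $\mathcal U_1,\dots,\mathcal U_c$ be disjoint open neighbourhoods of the components of $\mathbf\Delta_{V,W}$ in the space of all simplices. If $V'$ and $W'$ are close enough to $V$ and $W$ in the Hausdorff metric, then $\mathbf\Delta_{V',W'}\subset\bigcup\mathcal U_i$. If also $V'\subset V$ and $W\subset W'$, then $\mathbf\Delta_{V',W'}$ has at least $c$ components.*

**Proof** As $(V',W')\to(V,W)$, any sequence of sandwiched simplices has a subsequence converging to a member of $\mathbf\Delta_{V,W}$. This gives the first statement. In the second, $\mathbf\Delta_{V',W'}$ contains $\mathbf\Delta_{V,W}$, and so meets every $\mathcal U_i$. □

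## 3 Components in rank at least 4

We begin with the upper bound.

**Proposition 3.1** $N_r(n,m)\le C_r(nm)^{r\lfloor(r-1)/2\rfloor}$.

**Proof** Put $d=r-1$. By 2.1 we may shrink $V$, enlarge $W$ and perturb both, so that $W$ and $V^\circ$ are simple. By McMullen's Upper Bound Theorem [7], a $d$-polytope with $N$ facets has $O(N^{\lfloor d/2\rfloor})$ vertices. The barycentric subdivision of a simple $d$-polytope has $d!$ maximal simplices for each vertex of the polytope. Hence $W$ and $V^\circ$ are unions of $O(n^{\lfloor d/2\rfloor})$ and $O(m^{\lfloor d/2\rfloor})$ simplices respectively.

Recording both vertices and facets, we identify an ordered sandwiched simplex with a point $(g_1,\dots,g_r,h_1,\dots,h_r)$ of $W^r\times(V^\circ)^r$ such that
$$\langle h_i,g_j\rangle=1\quad(i\ne j),\qquad \langle h_i,g_i\rangle<1 .$$
Confine each $g_j$ and each $h_i$ to one simplex of the relevant subdivision. This covers the space by $O((nm)^{r\lfloor d/2\rfloor})$ sets. Each is defined by $3r^2$ polynomial conditions of degree at most 2 in $2rd$ variables, so its number of components is bounded in terms of $r$ (see [3], Chapter 7). The number of components of a union is at most the sum of the numbers for its parts. □

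### A local model

From now on in this section $r\ge4$. A square matrix is *hollow* if its diagonal is zero. Put
$$H=\Big\{z\in\mathbb R^r:\sum_j z_j=0\Big\},\qquad H_i=\{z\in H:z_i=0\}.$$
Let $K$ be the space of hollow $r\times r$ matrices whose row and column sums all vanish. Thus $F\in K$ if and only if its rows satisfy $F_i\in H_i$ and $\sum_iF_i=0$.

Let $M$ be an invertible hollow matrix with positive off-diagonal entries. For hollow $F$, let $X=X(F)$ be the hollow matrix with $X_{ij}=F_{ij}/M_{ji}$ for $i\neq j$, and set
$$Q_M(F)=\operatorname{tr}(MX^2)=\sum_{i,j,l\ \text{distinct}}\frac{M_{li}}{M_{ji}M_{lj}}F_{ij}F_{jl}. \tag{1}$$

A *well* of a continuous function $\Phi$ on a vector space is a bounded open set $\Omega$ such that $\Phi>0$ on $\partial\Omega$ and $\Phi<0$ somewhere in $\Omega$. A finite family of disjoint wells survives small locally uniform perturbations of $\Phi$. If $\Phi$ is the restriction to a subspace of a continuous function on a larger space, the family also survives small movements of the subspace: transport it by a linear isomorphism close to the inclusion.

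**Lemma 3.2** *For $1\le i\le r$, let $f_i:H_i\to\mathbb R$ be the maximum of $m_i$ affine functions. Suppose that*
$$\Phi(F)=\sum_if_i(F_i)-Q_M(F)$$
*has $c$ disjoint wells on $K$. Then there are an $(r-1)$-simplex $W$ and a full-dimensional polytope $V\subset W$, with at most $\sum m_i$ vertices, such that $\mathbf\Delta_{V,W}$ has at least $c$ components.*

**Proof** *Step 1: The polytopes.* Write each affine function occurring in $f_i$ as $\ell(z)=c_0+\sum_{j\ne i}c_jz_j$. This extends $\Phi$ to all hollow matrices. For small $\varepsilon>0$, associate with $\ell$ the vector $v\in\mathbb R^r$ given by
$$v_i=-\varepsilon^2c_0,\qquad v_j=M_{ji}(1-\varepsilon c_j)\quad(j\ne i).$$
It tends to the $i$-th column of $M$ as $\varepsilon\to0$. Since $M$ is invertible and $M^2$ has positive entries, for small $\varepsilon$ these vectors span $\mathbb R^r$ and lie inside the simplicial cone $\{x:Mx\ge0\}$. Let $W$ be a cross-section of this cone, and let $V$ be the corresponding section of the cone generated by the vectors $v$.

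*Step 2: The sandwiching conditions.* Let $F$ range over a fixed large open ball of hollow matrices, and put
$$C_F=\{x:(I+\varepsilon X)x\ge0\}.$$
For small $\varepsilon$, the map $F\mapsto C_F$ is a homeomorphism onto an open set of unordered simplicial cones. Write $\rho_i(F)$ and $\gamma_j(F)$ for the row and column sums of $F$.

For $v$ as above, the $i$-th entry of $(I+\varepsilon X)v$ is $\varepsilon(\rho_i(F)-\varepsilon\ell(F_i))$, and the other entries are positive. So $C_F$ contains $V$ exactly when
$$\rho_i(F)\ge\varepsilon f_i(F_i)\quad\text{for all } i. \tag{2}$$
The cone $C_F$ lies in the cone over $W$ exactly when $M(I+\varepsilon X)^{-1}\ge0$. The off-diagonal entries of this matrix are positive. Expanding the diagonal entries, we obtain the conditions
$$\gamma_j(F)\le\varepsilon(MX^2)_{jj}+O(\varepsilon^2)\quad\text{for all } j, \tag{3}$$
where the error term is uniform in $F$.

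*Step 3: Separation.* Since $\sum\rho_i=\sum\gamma_j$, conditions (2) and (3) force every $\rho_i$ and $\gamma_j$ to be $O(\varepsilon)$. Summing them also gives $\Phi(F)\le O(\varepsilon)$.

For each well $\Omega$, let $\hat\Omega$ be its product with the open unit ball of the orthogonal complement of $K$ in the hollow matrices. We take the ball of Step 2 to contain the closures of these sets. If $\partial\hat\Omega$ contained solutions of (2) and (3) for arbitrarily small $\varepsilon$, a limit of such solutions would be a point of $\partial\hat\Omega\cap K=\partial\Omega$ with $\Phi\le0$. There is no such point. So for small $\varepsilon$ the solutions in $\hat\Omega$ form a compact open subset of $\mathbf\Delta_{V,W}$.

*Step 4: Existence.* Choose $F^0\in\Omega$ with $\Phi(F^0)<0$. A hollow matrix can have any prescribed row and column sums with equal totals: any two rows share a column in which both may be altered, and likewise for columns. Hence there is a hollow $F^1$ with
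$$\rho_i(F^1)>f_i(F^0_i),\qquad\gamma_j(F^1)<\big(MX(F^0)^2\big)_{jj}\qquad\text{for all } i,j .$$
For small $\varepsilon$, the matrix $F^0+\varepsilon F^1$ lies in $\hat\Omega$ and satisfies (2) and (3) strictly. Thus the $c$ disjoint compact open subsets of Step 3 are non-empty. □

### Recording digits

Put $k=\lfloor(r-2)/2\rfloor$ and $l=r-2-k$, so that $l$ is $k$ or $k+1$. The space
$$E=\Big\{(\xi,s,y)\in\mathbb R^k\times\mathbb R\times\mathbb R^l:\ \sum_j y_j=0\Big\}$$
has dimension $r-2$, as does each $H_i$. Write $x=\xi_1+\dots+\xi_k$. Fix an integer $\mu\ge1$ and put $\eta=1/(4\mu)$. For $\delta>0$ let
$$\delta_j=\delta\eta^j,\qquad D_j=\{0,\delta_j,\dots,(\mu-1)\delta_j\},\qquad D(\delta)=D_1\times\dots\times D_k .$$

**Lemma 3.3** *There is a function $G_\delta$ on $E$, the maximum of at most $r\mu$ affine functions, with the following property. Let $\xi^0\in D(\delta)$ and $0\le s^0<\delta\eta^k/4$. Then $0\le x^0+s^0<\delta/4$, and for all $(\xi,s)$ near $(\xi^0,s^0)$ and all $y$,*
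$$G_\delta(\xi,s,y)\ \ge\ (x+s)^2-s^2 .$$
*Equality requires $\xi=\xi^0$, and for $\xi=\xi^0$ and given $s$ it holds for exactly one $y$.*

**Proof** Put $v_j=\xi_{j+1}+\dots+\xi_k+s$ for $0\le j\le k$. At $(\xi^0,s^0)$ we have $0\le v_j<\delta_j/4$. This follows by descending induction, since $v_{j-1}=\xi_j+v_j<\mu\delta_j=\delta_{j-1}/4$. The case $j=0$ is the first assertion.

For $1\le j\le k$ define
$$\phi_j=\max_{d\in D_j}\Big\{2d(\xi_j+v_j)-d^2+\tfrac12\delta_j|\xi_j-d|\Big\}.$$
This is a maximum of $2\mu$ affine functions, and
$$\phi_j-(v_{j-1}^2-v_j^2)=\max_{d\in D_j}\Big\{\tfrac12\delta_j|\xi_j-d|-(\xi_j-d)^2-2v_j(\xi_j-d)\Big\}.$$
At $(\xi^0,s^0)$ the terms with $d\ne\xi_j^0$ are negative, because $|\xi_j-d|\ge\delta_j$ and $|v_j|<\delta_j/4$. They remain negative nearby. The term with $d=\xi_j^0$ is non-negative nearby, and vanishes exactly when $\xi_j=\xi_j^0$. Summing over $j$ gives $\sum\phi_j\ge(x+s)^2-s^2$, with equality exactly when $\xi=\xi^0$.

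If $l=k+1$, set $\phi_l=0$. Define
$$G_\delta=\max_{1\le j\le l}(l\phi_j+y_j).$$
This is a maximum of at most $2k\mu+1\le r\mu$ affine functions. The maximum of the $l$ terms is at least their mean, which is $\sum\phi_j$. Equality holds exactly when the terms are all equal, and this determines $y$. □

**Proof of Theorem 0.1** In view of 3.1, only the lower bound remains. Take $\mu=\lfloor m/r^2\rfloor$.

*Step 1: A function with $\mu^{rk}$ wells.* Write a point of $E^r$ as $(\xi_i,s_i,y_i)_{1\le i\le r}$, where subscripts now label the factors, and let $x_i$ be the sum of the coordinates of $\xi_i$. Define linear forms
$$a=x_1+3s_1,\qquad a'=x_1-s_1,\qquad t_i=x_i+s_i\ \ (2\le i\le r-1),\qquad t_r=x_r .$$
Put $g_i=G_{\eta^{ik}}(\xi_i,s_i,y_i)$ for $2\le i\le r-1$, and $g_i=G_{\eta^{ik}}(\xi_i,0,y_i)$ for $i=1,r$. We consider
$$\Psi=\sum_ig_i-\tfrac12(at_2+a's_r)$$
on the subspace $K_\infty\subset E^r$ given by
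$$s_i=t_{i+1}\quad(2\le i\le r-1),\qquad t_2+s_r=a+a'. \tag{4}$$
These $r-1$ equations determine $s_{r-1},\dots,s_2$ and $s_r$ in turn. The $\xi_i$, the $y_i$ and $s_1$ are therefore coordinates on $K_\infty$. By the last equation,
$$\tfrac12(at_2+a's_r)=x_1^2+t_2^2-(s_1-t_2)^2\quad\text{on }K_\infty .$$

Choose any $\xi_i^0\in D(\eta^{ik})$ for $1\le i\le r$. The first assertion of 3.3, applied for $i=r,r-1,\dots$ in turn, shows that the resulting values $s_i^0$ satisfy $0\le s_i^0<\eta^{(i+1)k}/4$ for $2\le i\le r-1$. So 3.3 applies to every $g_i$. When each $\xi_i$ is near $\xi_i^0$, it gives
$$\sum_ig_i\ \ge\ x_1^2+\sum_{i=2}^{r-1}(t_i^2-t_{i+1}^2)+t_r^2=x_1^2+t_2^2,$$
and hence $\Psi\ge(s_1-t_2)^2$. In this region $\Psi$ vanishes at exactly one point: we need $\xi_i=\xi_i^0$ and $s_1=t_2$, and then the $y_i$ are determined.

Thus $\Psi|_{K_\infty}$ has $\mu^{rk}$ strict local minima of value zero. Surround them by small disjoint balls and subtract a small positive constant from $g_1$. The balls become wells.

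*Step 2: Realising (4) by column sums.* Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. The vectors
$$u=e_3-e_1,\qquad w_i=e_1-e_{i+2}\ \ (2\le i\le r-2),\qquad w_{r-1}=e_1-e_2$$
form a basis of $H$. For $\Lambda>0$, define a linear map $L_i$ on the $i$-th copy of $E$ by
$$\begin{aligned}
L_1&=a(e_2-e_3)+a'(e_r-e_3),\\
L_2&=t_2u-\Lambda s_2w_2,\\
L_i&=\Lambda t_iw_{i-1}-\Lambda s_iw_i\qquad(3\le i\le r-1),\\
L_r&=\Lambda t_rw_{r-1}+s_ru .
\end{aligned}$$
Each $L_i$ takes values in $H_i$. Moreover
$$\sum_iL_i=(t_2+s_r-a-a')\,u+\Lambda\sum_{i=2}^{r-1}(t_{i+1}-s_i)\,w_i-a'w_{r-2}-aw_{r-1}.$$
So for large $\Lambda$ the map $\sum L_i:E^r\to H$ is onto, and its kernel tends to $K_\infty$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that $\Psi$ has $\mu^{rk}$ disjoint wells on this kernel.

Let $F$ be the matrix with rows $L_i$. No $w_i$ involves $e_3$, so on the whole of $E^r$ we have
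$$(F^2)_{13}=F_{12}F_{23}+F_{1r}F_{r3}=at_2+a's_r .$$
Therefore $\Psi=\sum g_i-\frac12(F^2)_{13}$.

*Step 3: Passing to $K$.* Since $\dim E=\dim H_i$, we can approximate each $L_i$ by an isomorphism $L_i':E\to H_i$. As $\sum L_i$ is onto, the kernel of $\sum L_i'$ is close to that of $\sum L_i$. The maps $L_i'$ identify this kernel with $K$. Put $f_i=g_i\circ(L_i')^{-1}$. For a close enough approximation,
$$\sum_if_i(F_i)-\tfrac12(F^2)_{13}$$
has $\mu^{rk}$ disjoint wells on $K$.

*Step 4: Choosing $M$.* Let $M_{31}=\tau>1$, and let all other off-diagonal entries of $M$ be 1. Then $\det M=(-1)^{r-1}(r-2+\tau)\ne0$. By (1), $Q_M(F)/\tau\to(F^2)_{13}$ as $\tau\to\infty$. So for large $\tau$ the function $\sum2\tau f_i(F_i)-Q_M(F)$ has $\mu^{rk}$ disjoint wells on $K$.

Lemma 3.2 now gives a pair $V\subset W$ with at least $\mu^{rk}$ components, in which $W$ has $r\le n$ facets and $V$ has at most $r^2\mu\le m$ vertices. □

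**Remark 3.4** (1) The simplices found in Step 4 of 3.2 contain $V$ in their interior and lie in the interior of $W$. By 2.1, the lower bound therefore holds on a non-empty open set of $r\times m$ stochastic matrices.

(2) For odd $r\ge5$ and fixed $n$, our lower and upper bounds have exponents $r(r-3)/2$ and $r(r-1)/2$. We have not determined the true order in that case, nor the order for $r\geq4$ when $n$ and $m$ grow together.

## 4 Triangles between two polygons

Now let $r=3$. We suppose that $V$ lies in the interior of $W$; by 2.1 this is no restriction when proving upper bounds. Parametrising sandwiched polygons by a single boundary point, as we do below, goes back to [1] and to [8], §4.

Call a triangle *plain* if its vertices lie in the relative interiors of three different edges of $W$. Evaluate the affine functions defining these edges at the three vertices. The result is a hollow $3\times3$ matrix with positive off-diagonal entries, and such a matrix is invertible. The three functions may therefore be used as homogeneous coordinates $[a:b:1]$.

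In these coordinates the interior of $W$ lies in the quadrant $a,b>0$. The plain triangles on the same three edges are the triangles $T(\alpha,\beta,z)$ with vertices
$$[\alpha:0:1],\qquad[0:\beta:1],\qquad[1:z:0],$$
where $(\alpha,\beta,z)$ ranges over a product $\mathcal I$ of three open intervals of positive numbers. We call $z$ the *slope*. A point $(a,b)$ lies in $T(\alpha,\beta,z)$ if and only if
$$\alpha\ge a-b/z,\qquad\beta\ge b-az,\qquad a/\alpha+b/\beta\ge1. \tag{5}$$

Let $\alpha(z)$ and $\beta(z)$ be the maxima of $a-b/z$ and $b-az$ over the vertices of $V$. Where both are positive, put
$$\lambda_Y(z)=\frac a{\alpha(z)}+\frac b{\beta(z)}\quad\text{for }Y=(a,b),\qquad \lambda(z)=\min_{Y\text{ a vertex of }V}\lambda_Y(z).$$
By (5), if $\lambda(z)<1$ then no triangle of slope $z$ contains $V$. If $\lambda(z)\ge1$ then $T(\alpha(z),\beta(z),z)$ contains $V$.

Suppose that on some interval the two maxima are attained at fixed vertices $(a_1,b_1)$ and $(a_2,b_2)$. There
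$$\frac1{\alpha(z)}=\frac z{a_1z-b_1},\qquad\frac1{\beta(z)}=\frac1{b_2-a_2z}. \tag{6}$$
Both functions are strictly convex. The first has negative derivative and the second has positive derivative. In particular, $\lambda_Y$ is strictly convex on the interval for every $Y$ in the open quadrant.

**Lemma 4.1** *Every component of $\mathbf\Delta_{V,W}$ contains a triangle which shares a vertex with $W$ or has a side containing an edge of $V$.*

**Proof** Suppose that the component $\mathcal C$ contains no such triangle. Its retract $\mathcal C'=\mathcal C\cap\mathbf\Delta_{V,\partial W}$ is compact and connected. No triangle in $\mathcal C'$ has two vertices on one edge of $W$, since we could slide them apart to the ends of that edge. So all triangles in $\mathcal C'$ are plain, and by connectedness they use the same three edges. Thus $\mathcal C'$ is a compact subset of $\mathcal I$, and its slopes form a compact interval $J$.

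Given $T(\alpha,\beta,z)\in\mathcal C'$, decrease $\alpha$ and $\beta$ to $\alpha(z)$ and $\beta(z)$. Then multiply both by a factor increasing from 1 to $\lambda(z)$. This path preserves (5) for the vertices of $V$. Since $\mathcal C'$ is compact, the path cannot leave $\mathcal I$, and so it stays in $\mathcal C'$.

Each of the three extrema defining $\alpha(z)$, $\beta(z)$ and $\lambda(z)$ is therefore attained at only one vertex; otherwise some triangle on the path would have a side containing an edge of $V$. These three vertices are then constant on a neighbourhood of $J$, so $\lambda$ is convex there. As $\lambda\ge1$ on $J$, convexity gives $\lambda\ge1$ just beyond at least one end of $J$. The triangles $T(\alpha(z),\beta(z),z)$ then continue $\mathcal C'$ beyond $J$, a contradiction. □

**Lemma 4.2** *The triangles in $\mathbf\Delta_{V,W}$ with a side containing a given edge of $V$ form a connected set, if there are any. So do those with a vertex at a given vertex of $W$.*

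**Proof** Lengthen the side in question until it is a chord $[P,P']$ of $W$. This enlarges the triangle. With $P$ and $P'$ fixed, the admissible third vertices form the intersection of $W$ with the convex cones
$$Y+\mathbb R_+(Y-P)+\mathbb R_+(Y-P'),$$
where $Y$ runs over the vertices of $V$ off the chord. This intersection is convex. The second statement follows by polarity. □

Write $p^*=p$ for $p\ge4$, and $3^*=1$.

**Proposition 4.3** *If $V$ has $p$ edges and $W$ has $q$ edges, then $\mathbf\Delta_{V,W}$ has at most $p^*+q^*$ components.*

**Proof** By 4.1, every component contains a non-empty one of the $p+q$ connected sets of 4.2. If $V$ is a triangle, the three sets belonging to its edges all contain $V$, and so lie in one component. The same holds for the three sets belonging to the vertices of $W$, if $W$ is a triangle. □

## 5 Configurations attaining the bound

We continue to suppose that $V$ lies in the interior of $W$. Call a plain triangle $T\in\mathbf\Delta_{V,W}$ *flush* if one side meets $V$ in an edge $[R,R']$ and the other two sides each meet $V$ in a single point.

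Choose the coordinates of Section 4 so that $[R,R']$ lies on the side from $(\alpha,0)$ to $(0,\beta)$, and let $z_0$ be the slope of $T$. Near $z_0$, formula (6) holds and $\lambda=\min(\lambda_R,\lambda_{R'})$, with $\lambda(z_0)=1$. The linear equations
$$\lambda_S(z_0)=1,\qquad\lambda_S'(z_0)=0$$
have a unique solution $S$. By the signs of the derivatives in (6), it lies in the relative interior of that side. We call $S$ the *Ceva point* of $T$, after the Cevian configurations of [8].

**Lemma 5.1** *For a flush triangle $T$ the following are equivalent:*

1. *$S$ lies strictly between $R$ and $R'$;*
2. *$T$ is isolated in $\mathbf\Delta_{V,\partial W}$;*
3. *$T$ is isolated in $\mathbf\Delta_{V,W}$.*

**Proof** Condition 1 says that $\lambda_R'(z_0)\lambda_{R'}'(z_0)<0$. If it holds, then $\lambda<1$ on a punctured neighbourhood of $z_0$. At $z_0$ itself, (5) forces $\alpha=\alpha(z_0)$ and $\beta=\beta(z_0)$. This gives 2. If condition 1 fails, convexity gives $\lambda\ge1$ on one side of $z_0$, so 2 fails.

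Clearly 3 implies 2. Conversely, under 2 any nearby sandwiched triangle retracts to $T$, and so is obtained by moving vertices of $T$ towards the origin. Every side of $T$ has a point of $V$ in its relative interior, so no vertex can move. □

We call such a triangle *locked*. Let $V_t=tV$, the dilation being taken in the original affine plane, and let a superscript $t$ denote the functions of Section 4 formed with $V_t$. By the slope of an arbitrary triangle near $T$ we mean the slope of its radial retraction to $\partial W$.

**Lemma 5.2** *Let $T$ be locked and let $\mathcal U$ be a sufficiently small neighbourhood of $T$. For $t<1$ close to 1, and $z'<z''$ close to $z_0$, there is a point $Y=Y_t(z',z'')$ with the following properties.*

1. *$Y\to S$ as $t\to1$ and $z',z''\to z_0$.*
2. *No triangle of $\mathbf\Delta_{V_t,W}\cap\mathcal U$ with slope in $(z',z'')$ contains $Y$.*
3. *For $z$ in an open interval $J_t$ about $z_0$, independent of $z'$ and $z''$, the triangle $T(\alpha^t(z),\beta^t(z),z)$ belongs to $\mathbf\Delta_{V_t,W}\cap\mathcal U$. It contains $Y$ unless $z\in(z',z'')$.*

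**Proof** Define $Y$ by $\lambda^t_Y(z')=\lambda^t_Y(z'')=1$. Replace the second equation by the vanishing of the divided difference. The system then converges to the non-singular system defining $S$, which proves 1.

By strict convexity, near $z_0$ we have $\lambda_Y^t(z)<1$ exactly for $z\in(z',z'')$. Retraction enlarges a triangle, so (5) gives 2.

Since $T$ contains $V_t$ in its interior, $\lambda^t>1$ near $z_0$. This gives the interval $J_t$. The first two inequalities in (5) are strict for $S$ and $T$, and so they hold for $Y$ and the triangles in 3. The third inequality is $\lambda_Y^t(z)\ge1$. □

**Proposition 5.3** *Suppose that $V$ has $p$ edges, $W$ has $q$ edges, and $\mathbf\Delta_{V,W}$ has $c$ components and contains a locked triangle $T$. Let $j,j'\geq0$.*

1. *There is a polygon $V'\subset W$ with at most $p+j$ edges such that $\mathbf\Delta_{V',W}$ has at least $c+j$ components.*
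2. *Suppose also that some $T_1\ne T$ in $\mathbf\Delta_{V,W}$ has a polar which is locked for $W^\circ\subset V^\circ$. Then there are polygons $V'\subset W'$, with at most $p+j$ and $q+j'$ edges, such that $\mathbf\Delta_{V',W'}$ has at least $c+j+j'$ components.*

**Proof** A sandwiched triangle with $S$ on its boundary has a side containing $[R,R']$. Since $T$ is isolated, 4.2 shows that such a triangle is $T$. We can therefore choose disjoint neighbourhoods of the components, among them a neighbourhood $\mathcal U$ of $T$ as in 5.2, so that every triangle in the other $c-1$ neighbourhoods contains a fixed disc about $S$.

Take $t$ close to 1. Choose $j$ open intervals in $J_t$, close to $z_0$, with disjoint closures contained in $J_t$. Let $V'$ be the convex hull of $V_t$ and the $j$ corresponding points $Y$. By 2.1, $\mathbf\Delta_{V_t,W}$ lies in the chosen neighbourhoods.

Outside $\mathcal U$ the new points impose no condition, so each of the other $c-1$ neighbourhoods contains a component of $\mathbf\Delta_{V',W}$. Within $\mathcal U$, by 5.2, the slope avoids the $j$ intervals and takes values in each of the $j+1$ remaining parts of $J_t$. So $\mathcal U$ contains at least $j+1$ components. This proves 1.

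For 2, apply the same construction to $tW^\circ\subset V^\circ$, with the same $t$. Dilate by $1/t$ and take polars. We obtain $W'\subset W$, with at most $q+j'$ edges, such that $\mathbf\Delta_{V_t,W'}$ has at least $j'+1$ components near $T_1$ and agrees with $\mathbf\Delta_{V_t,W}$ elsewhere. The two changes affect disjoint neighbourhoods, and
$$\mathbf\Delta_{V',W'}=\mathbf\Delta_{V',W}\cap\mathbf\Delta_{V_t,W'}.$$
The assertion follows. □

The next lemma does not involve $V$.

**Lemma 5.4** *If $T$ is plain and $T'$ is a triangle with $T\subset T'\subset W$, then $T'=T$ or $T'=W$.*

**Proof** If $T'\ne T$, some vertex of $T$ lies in the relative interior of a side of $T'$. That side then lies in the corresponding edge of $W$. The two edges of $W$ carrying the other vertices of $T$ meet $T'$ in faces not contained in that side, so both contain the opposite vertex of $T'$. This vertex is thus a vertex of $W$, and hence not a vertex of $T$. So both faces are sides of $T'$. All three sides of $T'$ now lie in edges of $W$, whence $T'=W$. □

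**Proof of Theorem 0.2** The upper bounds are given by 4.3. We construct the examples.

*The case $n,m\ge4$.* We start from the two squares of [8], §5: $W=[-1,1]^2$ and $V=\rho W$, where $\rho=\sqrt2-1$. The triangle with vertices $(\pm1,-\rho)$ and $(0,1)$ is flush, since its sloping sides touch $V$ at $(\pm\rho,\rho)$. Reflection in the vertical axis fixes its Ceva point, which is therefore the midpoint of the base. So this triangle and its three rotations are locked.

The polar pair is similar to the original pair. This provides four further isolated triangles, with locked polars. Each has a vertex at a corner of $W$, so they differ from the first four. There are thus 8 components. Now apply 5.3(2) with $j=m-4$ and $j'=n-4$.

*The case $n=3$, $m\ge4$.* Let $W$ be the projective triangle $a,b\ge0$. Let $V$ have vertices $(7,1)$, $(14,14)$, $(1,7)$ and $(\theta,\theta)$, where $\theta=63/22$. This pair comes from the stochastic matrix
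$$\begin{pmatrix}7/85&14/85&1/85&63/85\\ 1/85&14/85&7/85&63/85\\ 1/25&1/25&1/25&22/25\end{pmatrix}.$$

For $1\le z<4$ we have $\beta(z)=7-z$. Hence $\lambda_Y>1$ for $Y=(14,14)$ and $Y=(1,7)$. For the other two vertices, clearing positive denominators gives the following table.

| Range of $z$ | $\alpha(z)$ | $\lambda_{(7,1)}-1$ has the sign of | $\lambda_{(\theta,\theta)}-1$ has the sign of |
|---|---|---|---|
| $[1,\,13/7]$ | $7-1/z$ | $+1$ | $(7z-13)(13z-7)$ |
| $[13/7,\,4)$ | $14-14/z$ | $(z-3)(z-4)$ | $(7z-13)(5z-14)$ |

Interchanging $a$ and $b$ preserves $V$ and replaces $z$ by $1/z$. So the slopes in $(1/4,4)$ of sandwiched plain triangles form the four sets
$$[1/3,\,5/14],\qquad\{7/13\},\qquad\{13/7\},\qquad[14/5,\,3].$$

The plain triangles over each of these sets form an open subset of $\mathbf\Delta_{V,\partial W}$. This subset is also compact: on it $\alpha,\beta\ge4>\theta$, and so the inequality $\theta/\alpha+\theta/\beta\ge1$ bounds $\alpha$ and $\beta$ above. The triangle $W$ belongs to none of the four subsets. Hence there are at least five components.

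Since $\lambda(13/7)=1$, exactly one sandwiched plain triangle has slope $13/7$, and it is isolated in $\mathbf\Delta_{V,\partial W}$. One of its sides contains $(7,1)$ and $(14,14)$. The other two touch $V$ only at $(1,7)$ and $(\theta,\theta)$ respectively. It is therefore locked, and we apply 5.3(1) with $j=m-4$. Polarity gives the same value for $N_3(m,3)$.

*The case $n=m=3$.* Let $W$ be a triangle and let $V$ have its vertices at the midpoints of the sides of $W$. By 5.4, $\mathbf\Delta_{V,W}=\{V,W\}$. This is the geometrical form of the prime $3\times3$ matrix of Richman and Schneider [11]. □

We end with the application to non-negative rank. Adding interior points to make an isolated factorisation unique is a device also used in [5].

**Corollary 5.5** *For every $m_0$ there is a $4\times m$ stochastic matrix, with $m\ge m_0$, which has rank 3 and non-negative rank 4, and for which deleting any one column leaves non-negative rank at most 3.*

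**Proof** Take the two squares and a locked triangle $T$. By 5.4, every other sandwiched triangle misses some interior point of $T$. These triangles form a compact set, so we can exclude them all by adding finitely many interior points of $T$ to $V$. Call the enlarged polygon $V$ again. Now $\mathbf\Delta_{V,W}=\{T\}$, and $T$ is still locked.

For $t$ close to 1, Lemma 2.1 shows that $\mathbf\Delta_{V_t,W}\subset\mathcal U$ and that all its slopes lie in a small compact interval about $z_0$. Cover this interval by finitely many open intervals, each of length less than $|J_t|/m_0$ and close to $z_0$. Let $Z$ consist of the vertices of $V_t$ together with the corresponding points $Y$.

By 5.2(2), no triangle in $W$ contains $Z$. Let $Z'\subset Z$ be minimal with this property. Fewer than $m_0$ of the intervals cannot cover $J_t$, so by 5.2(3) the set $Z'$ has at least $m_0$ points. It is not contained in a line.

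Evaluate the four affine functions defining $W$ on $Z'$ and normalise the rows. The resulting matrix has rank 3 and no factorisation of size 3 with non-negative entries, so its non-negative rank is 4. After any column is deleted, the remaining points lie in a triangle in $W$, and this triangle supplies such a factorisation. □
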